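\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cb}{\overline{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Finite termination of a proximal DC approach\\ for the quadratic assignment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the proximal DC algorithm of Jiang, Zhao and Ding for the rank constrained doubly nonnegative (DNN) form of the quadratic assignment problem (QAP). Its iterates are known to converge to a stationary point, but their rank-one feasibility was derived under a Slater condition which the QAP violates. We prove that a shift of size $O(1/\rho)$ in the eigenvector computation, where $\rho$ is the penalty parameter, makes the algorithm stop at a permutation. This holds for every initial point, every step size and every $\rho$ above an explicit threshold. The number of iterations has an explicit polynomial bound, and in fixed dimension it is logarithmic in the inverse size of the shift. The order $1/\rho$ is optimal, and so is the logarithmic bound for small steps. Indeed, for $n\ge 28$ and an open set of data, a matrix of rank eight is a strict local minimizer for every $\rho$ and traps the unshifted algorithm.
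\end{abstract}

\section{Introduction}

Given symmetric $n\times n$ matrices $A$ and $B$ and an $n\times n$ matrix $C$, the quadratic assignment problem (QAP) of Koopmans and Beckmann \cite{KB} asks for the cheapest placement of $n$ facilities at $n$ locations:
\begin{equation}\label{eq:qap}
\min\Big\{\sum_{i,j}A_{ij}B_{\pi(i)\pi(j)}+\sum_i C_{i\pi(i)} \;\Big|\; \pi \text{ is a permutation of }\{1,\ldots,n\}\Big\}.
\end{equation}
Strong lower bounds come from semidefinite and doubly nonnegative (DNN) relaxations \cite{ZKRW,PR09}. Jiang, Zhao and Ding \cite{JZD} observed that the DNN relaxation becomes exact when a rank-one constraint is added. They penalized this constraint by the difference of convex (DC) functions $\rho(\|Y\|_*-\|Y\|_2)$ and applied a proximal DC algorithm (DCA) with step size $\sigma$.

Their convergence result has two parts. For small $\sigma$, the iterates converge to a stationary point \cite[Theorem 5]{JZD}. For large $\rho$, the iterates are stated to have rank one eventually \cite[Proposition 5]{JZD}. Only the second part produces an assignment. It assumes a feasible matrix that is positive definite and entrywise positive, and the QAP has no such matrix. In addition, the threshold for $\rho$ in its proof involves a multiplier bound which itself depends on $\rho$.

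The closest later work is that of Qian, Pan, Bi and Qi \cite{QPBQ}. Following \cite{BP,QPL}, they established error bounds and proved that the penalty is exact for global minimizers, without the calmness assumption of \cite{JZD}. Their algorithmic guarantee is asymptotic stationarity. Madani et al.\ \cite{MKLA} obtained rank-one solutions of a related penalized relaxation when its reference point is close to the feasible set. As far as we know, it has remained open whether the proximal DCA reaches a permutation.

In this paper, we settle this question. We compute the leading eigenvector of $Y^k+\eps pp^T$ instead of $Y^k$, where $p$ is a vectorized permutation matrix updated by one linear assignment problem per iteration. The DNN subproblem keeps its form. Let $\Cb$ be the lifted cost matrix. Our main result, Theorem \ref{thm:main}, states that if $0<\eps\le1$ and $\rho\eps\ge230\,n\|\Cb\|$, then for every $\sigma>0$ and every initial point the algorithm stops at a permutation within
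\[
1+\max\Big\{\frac{320\,n}{\eps},\frac{12800\,n^3}{\sigma\rho\,\eps^2}\Big\}
\quad\text{and within}\quad
c_n\Big(1+\frac1{\sigma\rho}\Big)\log\frac2\eps
\]
iterations, where $c_n$ depends only on $n$. No Slater or calmness condition is needed.

Theorem \ref{thm:lower} shows that the shift is necessary. For fixed $n\ge28$, the conclusion fails if the perturbation of $Y^k$ is $o(1/\rho)$, however it is chosen. In particular, the conclusion of \cite[Proposition 5]{JZD} is false for the QAP. The same theorem shows that the logarithmic bound has the right order when $\sigma\rho\le1$. We also prove positive results for the unshifted algorithm (Theorems \ref{thm:unshifted} and \ref{thm:stqp}), including an explicit threshold and linear convergence for standard quadratic programming.

Several ingredients are borrowed. Rounding a DNN iterate by linear assignment is standard \cite{OWX}, and pulling an iterate towards its rounding is the idea of the feasibility pump \cite{FGL}. The difficulty here is that the pull is arbitrarily weak compared with the penalty. The link between sharp minima and finite termination is classical \cite{BF}. Our example encodes an inconsistent parity system in the manner of \cite{CFI,AMR}; see \cite{MRV} for the DNN relaxation of graph isomorphism.

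We use the following notation. The space of $q\times q$ symmetric matrices is $\cS^q$, and $\cS^q_+$ and $\mathcal N^q$ are its positive semidefinite and nonnegative cones. The Euclidean and Frobenius norms are $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and the nuclear norm is $\|\cdot\|_*$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. A \emph{Perron vector} of a matrix in $\mathcal N^q$ is a nonnegative unit eigenvector for $\lambda_1$; one always exists. We write $e_a$ for the unit vectors, $\one$ and $E$ for the all-ones vector and matrix, $\diag Y$ for the diagonal of $Y$, and $\Pi_\Omega$ for the projection onto $\Omega$. Constants in $O(\cdot)$ depend only on the feasible set $\Omega$, hence only on $n$ for the QAP.

\section{The rank constrained DNN reformulation of the QAP}

Index $\mathbb R^{n^2}$ by the pairs $(i,l)$ of a facility $i$ and a location $l$. Let $\Cb=B\otimes A+{\rm Diag}({\rm vec}\,C)$ and
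\begin{equation}\label{eq:omega}
\Omega=\Big\{Y\in\cS^{n^2}_+\cap\mathcal N^{n^2}\;\Big|\;\sum_lY_{(i,l),(j,l)}=\delta_{ij},\ \sum_iY_{(i,l),(i,m)}=\delta_{lm},\ \ip EY=n^2\Big\}.
\end{equation}
By \cite[Theorem 1]{JZD}, problem \eqref{eq:qap} is equivalent to minimizing $\ip\Cb Y$ over the rank-one matrices of $\Omega$. The penalized problem is
\begin{equation}\label{eq:pen}
\min\big\{f_\rho(Y):=\ip\Cb Y+\rho(\|Y\|_*-\|Y\|_2)\mid Y\in\Omega\big\}.
\end{equation}
Our main theorem uses only the following properties of $\Omega$.

\begin{assumption}\label{ass}
Let $n\ge2$ and $q\le n^2$. There is a polytope $K$, the intersection of $\mathbb R^q_+$ with an affine subspace, whose vertex set $\cP$ consists of $0/1$ vectors with exactly $n$ ones. The set $\Omega$ is the intersection of $\cS^q_+$ with a polyhedron, it contains $pp^T$ for all $p\in\cP$, and every $Y\in\Omega$ satisfies
\begin{equation}\label{eq:marg}
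x:=\diag Y\in K,\qquad Ye_a\in x_aK\quad(a=1,\ldots,q).
\end{equation}
\end{assumption}

For the QAP, \eqref{eq:marg} are the Adams--Johnson constraints \cite{AJ}. Their validity on \eqref{eq:omega} is known (cf.\ \cite{PR09}), and we include the short argument.

\begin{lemma}\label{lem:qap}
The set \eqref{eq:omega} satisfies Assumption \ref{ass}, with $K$ the set of vectorized doubly stochastic matrices.
\end{lemma}
\begin{proof}
Let $\br_i$ and $\bc_l$ be the indicator vectors of the pairs with facility $i$ and with location $l$, respectively. For $Y\in\Omega$, the vector $x=\diag Y$ lies in $K$, and $Y$ vanishes at two distinct pairs sharing a facility or a location. Thus the vectors $Y^{1/2}\br_i$ have norm one, while their sum $Y^{1/2}\one$ has norm $n$. They are therefore all equal to $Y^{1/2}\one/n$, and so are the vectors $Y^{1/2}\bc_l$. Since $(Y\br_i)_{(i,l)}=x_{(i,l)}$, we get $Y\br_i=Y\bc_l=x$ for all $i$ and $l$, which gives \eqref{eq:marg}. The vertices of $K$ are the permutation matrices by Birkhoff's theorem, and the remaining requirements are clear.
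\end{proof}

For $v\in\mathbb R^q$ and $Y\in\Omega$, define
\[
h(v):=\max_{p\in\cP}\ip vp,\qquad \Gamma(v,Y):=h(v)^2-v^TYv .
\]

\begin{lemma}\label{lem:basic}
Suppose that Assumption \ref{ass} holds. Let $Y\in\Omega$ and $x=\diag Y$.
\begin{itemize}
\item[(i)] We have ${\rm tr}\,Y=n$, $Y\succeq xx^T$ and $\lambda_1(Y)\ge\|x\|^2\ge1$. The diameter of $\Omega$ is at most $D:=\sqrt2\,n$. The rank-one matrices in $\Omega$ are the $pp^T$ with $p\in\cP$.
\item[(ii)] Let $v\ge0$, $g:=h(v)-\ip vx$ and $w:=h(v)x-Yv$. Then $0\le w\le g\one$, $\ip\one w=ng$ and $\Gamma(v,Y)\ge h(v)g\ge0$. In particular, $\Gamma(v,Y)=\max_{Z\in\Omega}\ip{vv^T}{Z-Y}$.
\item[(iii)] For every $p\in\cP$, $\|Y-pp^T\|\le4n(n-\ip px)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By \eqref{eq:marg}, the entries of $Y$ lie in $[0,1]$, ${\rm tr}\,Y=n$, $Y\one=nx$ and $\one^TY\one=n^2$. The inequality $(y^TY\one)^2\le n^2y^TYy$ gives $Y\succeq xx^T$, and $\|x\|^2\ge n^2/q\ge1$. For $Z\in\Omega$ we have $\|Y\|,\|Z\|\le n$ and $\ip YZ\ge0$, so $\|Y-Z\|\le D$. If $Y$ has rank one, then $Y=(Y\one)(Y\one)^T/n^2=xx^T$. Hence $x$ is a $0/1$ vector of $K$, that is, $x\in\cP$.

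(ii) Since $Ye_a\in x_aK$, we have $(Yv)_a\le x_ah(v)$, so $w\ge0$. Moreover, $w$ is a linear combination of points of $K$ whose coefficients sum to $g$. Thus $\ip\one w=ng$ and $w\in gK$, which gives $w\le g\one$. Finally, $\Gamma(v,Y)=h(v)g+\ip vw$, and $\Gamma(v,pp^T)=0$ for a maximizer $p$ of $\ip v\cdot$.

(iii) The absolute values of the entries of $Y-pp^T$ sum to $2(n^2-p^TYp)$. This is at most $2(n^2-\ip px^2)\le4n(n-\ip px)$.
\end{proof}

As we shall see, the algorithm can slow down only when $\diag Y^k$ is near the set
\[
\cE:=\{x\in K\mid h(x)=\|x\|^2\}\supseteq\cP .
\]
For the QAP, these are the Erd\H{o}s matrices, which are known to be finite in number \cite{Tri,GNR}. We need a quantitative form of this fact. For $\bar x\in\cE$, let $F(\bar x):=\{z\in K\mid\ip{\bar x}z=\|\bar x\|^2\}$ be the face of $K$ on which $\ip{\bar x}\cdot$ is maximal.

\begin{lemma}\label{lem:erdos}
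Suppose that Assumption \ref{ass} holds.
\begin{itemize}
\item[(i)] The set $\cE$ is finite, and $\dist(x,\cE)=O(h(x)-\|x\|^2)$ for $x\in K$.
\item[(ii)] There is $\kappa_0>0$ with the following property. If $\bar x\in\cE$, $u=\bar x/\|\bar x\|$, $Z\in\Omega$ and $\diag Z\notin F(\bar x)$, then some $Z'\in\Omega\setminus\{Z\}$ satisfies $\ip{uu^T}{Z'-Z}\ge4\kappa_0\|Z'-Z\|$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $\bar x\in\cE$ and put $F=F(\bar x)$.

(i) If $\bar x+y\in K$, then
\[
h(\bar x+y)-\|\bar x+y\|^2\ge\omega(y)-\|y\|^2,\qquad \omega(y):=\max_{z\in F}\ip y{z-\bar x}+\ip{-\bar x}y .
\]
Both terms of $\omega(y)$ are nonnegative. If the second vanishes, then $\bar x+y\in F$ and the first is at least $\|y\|^2$. So the continuous, positively homogeneous function $\omega$ is positive on the closed cone generated by $K-\bar x$, except at $0$. It follows that $h(x)-\|x\|^2\ge c\|x-\bar x\|$ for some $c>0$ and all $x\in K$ near $\bar x$. The compact set $\cE$ is thus discrete, hence finite. Away from $\cE$, the continuous function $h(x)-\|x\|^2$ is bounded below by a positive constant.

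(ii) Let $\mathcal Q$ be the polyhedron of Assumption \ref{ass} intersected with the polyhedral conditions \eqref{eq:marg}, so that $\Omega=\mathcal Q\cap\cS^q_+$. Let $\mathcal Q_F$ consist of the matrices of $\mathcal Q$ with diagonal in $F$, and put $t:=\|\bar x\|^2-\ip{\bar x}{\diag Z}>0$. Hoffman's error bound for linear systems \cite{Hof} gives $Z_1\in\mathcal Q_F$ with $\|Z_1-Z\|\le Lt$, where $L$ is independent of $Z$. In particular, $Z_1\succeq-LtI$.

The face $F$ has the form $\{z\in K\mid z_a=0,\ a\in J\}$. By \eqref{eq:marg}, the columns of $Z_1$ indexed by $J$ vanish, and so do these rows. Hence every column of $Z_1$ lies in ${\rm span}\,F$. Let $\overline Z$ be the average of $pp^T$ over $p\in\cP\cap F$. Its range is ${\rm span}\,F$; let $\nu$ be its least positive eigenvalue. With $s=Lt/\nu$, the matrix $Z'=(Z_1+s\overline Z)/(1+s)$ is positive semidefinite. Thus $Z'\in\Omega\cap\mathcal Q_F$ and $\|Z'-Z\|\le Lt+sD=O(t)$. By Lemma \ref{lem:basic}, $u^TZ'u\ge\ip u{\diag Z'}^2=h(u)^2$, and so $\ip{uu^T}{Z'-Z}\ge\Gamma(u,Z)\ge t$. Since $\cE$ is finite, one $\kappa_0$ serves for all $\bar x$.
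\end{proof}

\section{Extensions}

In this section, we consider the two other models treated in \cite{JZD}.

\medskip
{\bf The minimum-cut graph tri-partitioning problem}. Here $n\ge3$ vertices $i$ are assigned to three parts $l$ of sizes $m_1,m_2,m_3$ \cite{PR07}. With $\br_i$ and $\bc_l$ as before, $\Omega$ consists of the matrices $Y\in\cS^{3n}_+\cap\mathcal N^{3n}$ such that
\[
\sum_iY_{(i,l),(i,l')}=m_l\delta_{ll'},\quad \br_i^TY\br_i=1,\quad \bc_l^TY\br_i=m_l,\quad \bc_l^TY\bc_{l'}=m_lm_{l'} .
\]
The last three equations give $(\bc_l-m_l\br_i)^TY(\bc_l-m_l\br_i)=0$, so $Y\bc_l=m_lY\br_i$ for all $i$ and $l$. Hence $Y\br_i$ is independent of $i$. The first equation gives $(Y\br_i)_{(i,l)}=x_{(i,l)}$, where $x=\diag Y$. Thus $Y\br_i=x$ and $Y\bc_l=m_lx$. Assumption \ref{ass} therefore holds with the integral transportation polytope $K=\{x\ge0\mid\ip{\br_i}x=1,\ \ip{\bc_l}x=m_l\}$.

\medskip
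{\bf Standard quadratic programming}. The problem of minimizing $x^TQx$ over the standard simplex of $\mathbb R^n$ corresponds to
\begin{equation}\label{eq:stqp}
\Cb=Q,\qquad\Omega=\{Y\in\cS^n_+\cap\mathcal N^n\mid\ip EY=1\}.
\end{equation}
This set contains a continuum of rank-one matrices, so Assumption \ref{ass} fails. We treat it separately in Theorem \ref{thm:stqp}.

\section{The shifted DCA for the rank constrained DNN problem}

In this section, we analyze Algorithm \ref{alg}. For the QAP, Step 2 consists of a linear assignment problem and two largest eigenvalue computations. If $\eps=0$, Step 2 has no effect on the iterates, and we recover the algorithm of \cite{JZD} with a nonnegative leading eigenvector. In general, $\ip{W^k}{Y^k}\ge\|Y^k\|_2-\eps n$, so $W^k$ is an $\eps n$-subgradient of $\|\cdot\|_2$ at $Y^k$.

\begin{algorithm}[ht]
\caption{[Shifted proximal DC algorithm]}\label{alg}
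\begin{algorithmic}[1]
\STATE Choose $Y^0\in\Omega$, $\rho>0$, $\sigma>0$ and $\eps\in[0,1]$. Set $k=0$.
\STATE Let $\hat p^k$ maximize $\ip{\diag Y^k}{\cdot}$ over $\cP$. Let $p^k$ be the vector $p\in\{\hat p^k,p^{k-1}\}$ with the larger value of $\lambda_1(Y^k+\eps pp^T)$. Take $p^k=\hat p^k$ in case of a tie or if $k=0$.
\STATE Let $v^k$ be a Perron vector of $Y^k+\eps p^k(p^k)^T$, put $W^k=v^k(v^k)^T$, and compute
\begin{equation}\label{eq:step}
Y^{k+1}=\argmin\Big\{\ip{\Cb+\rho(I-W^k)}Y+\frac1{2\sigma}\|Y-Y^k\|^2\;\Big|\;Y\in\Omega\Big\}.
\end{equation}
\STATE Stop if $Y^{k+1}=Y^k$. Otherwise increase $k$ by one and return to Step 2.
\end{algorithmic}
\end{algorithm}

Put $\tau:=\sigma\rho$ and $\eta:=\|\Cb\|/\rho$. Under Assumption \ref{ass} the trace is constant on $\Omega$, so \eqref{eq:step} reads $Y^{k+1}=\Pi_\Omega(Y^k+\tau(W^k-\Cb/\rho))$. Recall that $Y^+=\Pi_\Omega(Y+\tau H)$ and $\Delta=Y^+-Y$ satisfy
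\begin{equation}\label{eq:vi}
\tau\ip H{Z-Y^+}\le\ip\Delta{Z-Y^+}\qquad\forall\,Z\in\Omega .
\end{equation}

\begin{lemma}\label{lem:step}
Suppose that Assumption \ref{ass} holds. Let $Y\in\Omega$, and let $Y^+$ and $\Delta$ be as above.
\begin{itemize}
\item[(i)] If $\overline Z\in\Omega$, $\kappa>0$ and $\ip H{\overline Z-Z}\ge\kappa\|\overline Z-Z\|$ for all $Z\in\Omega$, then
\[
\|Y^+-\overline Z\|\le\max\{0,\|Y-\overline Z\|-\tau\kappa\}.
\]
\item[(ii)] Let $H=vv^T-\Cb/\rho$ with $v\ge0$, and put $\gamma:=v^T\Delta v$. Then $\gamma\ge\|\Delta\|(\|\Delta\|/\tau-\eta)$. If $\Gamma:=\Gamma(v,Y)\ge4\eta D$, then also $\gamma\ge\min\{\Gamma/8,\ \tau\Gamma^2/(8n^2)\}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Put $r=\|Y^+-\overline Z\|$. By \eqref{eq:vi}, $\tau\kappa r\le\ip{\overline Z-Y}{\overline Z-Y^+}-r^2\le r\|Y-\overline Z\|-r^2$.

(ii) The first bound follows from \eqref{eq:vi} with $Z=Y$. Next, $Y^+$ maximizes $\ip H{Z-Y}-\|Z-Y\|^2/(2\tau)$ over $\Omega$. Compare it with $Y+t(pp^T-Y)$, where $\ip vp=h(v)$ and $t\in[0,1]$. This gives
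\[
\gamma+\Big(\eta\|\Delta\|-\frac{\|\Delta\|^2}{2\tau}\Big)\ge\frac34t\Gamma-\frac{t^2D^2}{2\tau}.
\]
The bracket is at most $\min\{\eta D,\tau\eta^2/2\}\le\min\{\Gamma/4,\tau\Gamma^2/(32D^2)\}$. Take $t=\min\{1,3\tau\Gamma/(4D^2)\}$. The right side is at least $3\Gamma/8$ if $t=1$, and it equals $9\tau\Gamma^2/(32D^2)$ otherwise. The claim follows since $D^2=2n^2$.
\end{proof}

The next proposition is the key estimate. It shows that the spectral penalty can never cancel the shift. No eigenvalue gap is assumed.

\begin{proposition}\label{prop:key}
Suppose that Assumption \ref{ass} holds. Let $Y,p,v,W$ belong to one iteration of Algorithm \ref{alg}, and put $x=\diag Y$, $d=n-\ip px$ and $\Gamma=\Gamma(v,Y)$.
\begin{itemize}
\item[(i)] If $d>1/4$ or $\Gamma>1/8$, then $\Gamma\ge\eps/40$.
\item[(ii)] If $d\le1/4$ and $\Gamma\le1/8$, then $\ip W{pp^T-Z}\ge\|pp^T-Z\|/(32n)$ for all $Z\in\Omega$.
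\item[(iii)] In either case there is $\bar x\in\cE$ such that, with $u=\bar x/\|\bar x\|$,
\[
\|x-\bar x\|+\|v-u\|+\big(h(u)-\ip up\big)=O(\Gamma+\eps).
\]
\end{itemize}
\end{proposition}
\begin{proof}
Write $h=h(v)$, $\beta=\ip pv\in[0,h]$ and $\mu=\lambda_1(Y+\eps pp^T)$, and take $g$ and $w$ from Lemma \ref{lem:basic}(ii). Then
\begin{equation}\label{eq:eig}
\mu v=Yv+\eps\beta p=hx-w+\eps\beta p,\qquad\max\{1,\eps n\}\le\mu=v^TYv+\eps\beta^2\le2h^2 .
\end{equation}
Let $\hat p$ be the maximizer found in Step 2. We claim that $\ip{Yv}p\ge\ip{Yv}{\hat p}$. This is trivial if $p=\hat p$. Otherwise the matrix $R=[\,Y^{1/2}\ \ \sqrt\eps\,\hat p\,]$ satisfies $\|R\|_2^2=\lambda_1(Y+\eps\hat p\hat p^T)<\mu$. Apply $R$ to the vector $(Y^{1/2}v,\sqrt\eps\beta)$, whose squared norm is $\mu$. We obtain
\[
\|Yv+\eps\beta\hat p\|^2<\mu^2=\|Yv+\eps\beta p\|^2 .
\]
Since $\|p\|=\|\hat p\|$ and $\eps\beta\ge0$, the claim follows. Using $\ip x{\hat p}\ge\|x\|^2$, we deduce
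\[
\ip{Yv}{p-x}\ge h\ip x{\hat p-x}-\ip w{\hat p-x}\ge-ng .
\]
Now take the inner product of \eqref{eq:eig} with $p-x$. As $\ip v{p-x}=\beta-h+g$ and $\mu\ge\eps n\ge\eps d$, this yields
\begin{equation}\label{eq:key}
(\mu+n)g\ge\eps\beta d+\mu(h-\beta)\ge\eps hd .
\end{equation}

(i) We may assume $d>1/4$. By \eqref{eq:eig} and \eqref{eq:key},
\[
\Gamma\ge hg\ge\frac\eps2\cdot\frac{\mu d}{\mu+n}.
\]
If $d\le n/2$, then $\mu\ge\|x\|^2\ge(n-d)^2/n\ge n/4$, and the last fraction is at least $d/5\ge1/20$. If $d>n/2$, it is at least $n/(2n+2)\ge1/3$.

(ii) Here $g\le\Gamma/h\le h/4$, because $h^2\ge1/2$. If $p_a=1$ and $p_b=0$, then $x_a\ge1-d$ and $x_b\le d$. So \eqref{eq:eig} gives $\mu(v_a-v_b)\ge h(1-2d)-g\ge h/4$. For $z\in K$, the positive and the negative part of $p-z$ both have total mass $n-\ip pz$. Hence
\[
\ip v{p-z}\ge\frac h{4\mu}\,(n-\ip pz)\qquad\forall\,z\in K .
\]
In particular $\beta=h$. With $z=\diag Z$, Lemma \ref{lem:basic}(ii) gives $\ip W{pp^T-Z}=\Gamma(v,Z)\ge(n-\ip pz)/8$. It remains to apply Lemma \ref{lem:basic}(iii).

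(iii) We have $1/\sqrt2\le h\le\sqrt n$, $1\le\mu\le2n$ and $g\le\sqrt2\,\Gamma$. Thus \eqref{eq:eig} gives $\|\mu v-hx\|=O(\Gamma+\eps)$, and
\[
h(x)-\|x\|^2=\max_{p'\in\cP}\ip x{p'-x}\le\frac\mu h\,g+O(\Gamma+\eps)=O(\Gamma+\eps).
\]
Lemma \ref{lem:erdos}(i) provides $\bar x\in\cE$ with $\|x-\bar x\|=O(\Gamma+\eps)$. Normalizing $\mu v$ and $h\bar x$ gives the bound on $\|v-u\|$. Finally, $0\le h(u)-\ip up\le h-\beta+2\sqrt n\|v-u\|$, and $h-\beta=O(\Gamma)$ by \eqref{eq:key}.
\end{proof}

We can now prove the main result. It applies to the QAP and to the tri-partitioning problem.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds. Let $\sigma>0$, $\rho>0$ and $0<\eps\le1$ satisfy $\rho\eps\ge230\,n\|\Cb\|$. For every $Y^0\in\Omega$, Algorithm \ref{alg} stops at a matrix $Y^N=pp^T$ with $p\in\cP$, and this matrix is a strict local minimizer of \eqref{eq:pen}. Moreover,
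\begin{equation}\label{eq:bounds}
N\le1+\max\Big\{\frac{320\,n}\eps,\frac{12800\,n^3}{\sigma\rho\,\eps^2}\Big\}
\qquad\text{and}\qquad
N\le c_\Omega\Big(1+\frac1{\sigma\rho}\Big)\log\frac2\eps ,
\end{equation}
where $c_\Omega$ depends only on $\Omega$.
\end{theorem}
\begin{proof}
Put $\kappa=1/(32n)$. The hypothesis gives $4\eta D\le\eps/40$ and $\eta\le\kappa/4$. Write $\Delta_k=Y^{k+1}-Y^k$, $\gamma_k=\ip{W^k}{\Delta_k}$, $\Gamma_k=\Gamma(v^k,Y^k)$ and $\mu_k=\lambda_1(Y^k+\eps p^k(p^k)^T)$. By Step 2,
\begin{equation}\label{eq:merit}
\mu_{k+1}\ge\lambda_1\big(Y^{k+1}+\eps p^k(p^k)^T\big)\ge\mu_k+\gamma_k,\qquad\eps n\le\mu_k\le n+\eps n .
\end{equation}

\emph{Rank-one iterates.} Suppose that $Y^k=pp^T$. Then $\hat p^k=p$ gives the largest possible eigenvalue $n+\eps n$, so $p^k=p$ and $v^k=p/\sqrt n$. Proposition \ref{prop:key}(ii) applies and gives
\begin{equation}\label{eq:sharp}
\ip{W^k-\Cb/\rho}{pp^T-Z}\ge\tfrac34\kappa\|pp^T-Z\|\qquad\forall\,Z\in\Omega .
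\end{equation}
By Lemma \ref{lem:step}(i), the algorithm stops. The function $\lambda_1$ is differentiable at $pp^T$ with gradient $W^k$, so \eqref{eq:sharp} also shows that $pp^T$ is a strict local minimizer of \eqref{eq:pen}.

\emph{The first bound.} Consider a step for which $Y^{k+1}$ does not have rank one. In case (i) of Proposition \ref{prop:key}, we have $\Gamma_k\ge\eps/40\ge4\eta D$, and Lemma \ref{lem:step}(ii) applies. In case (ii), inequality \eqref{eq:sharp} holds with $p=p^k$. Lemma \ref{lem:step} then gives $\|\Delta_k\|\ge3\tau\kappa/4$ and $\gamma_k\ge3\tau\kappa^2/8$. In both cases,
\[
\gamma_k\ge\min\Big\{\frac\eps{320},\frac{\tau\eps^2}{12800\,n^2}\Big\}>0 .
\]
So the algorithm does not stop at such a step. By \eqref{eq:merit}, the partial sums of the $\gamma_k$ are at most $n$. Hence there is a first rank-one iterate $Y^N$, and $N$ satisfies the first bound in \eqref{eq:bounds}.

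\emph{The second bound.} Put $\tau'=\min\{1,\tau\}$. We count the steps $k\le N-2$, along which $\mu_k$ increases. There are $O(1/\tau')$ steps in case (ii), since each has $\gamma_k\ge3\tau\kappa^2/8$. In case (i) we have $\eps/40\le\Gamma_k\le n$, and so
\begin{equation}\label{eq:gain}
\eps+\eta=O(\Gamma_k),\qquad\gamma_k\ge\tau'\Gamma_k^2/(8n^2).
\end{equation}
Attach to each such step the points $\bar x$ and $u$ of Proposition \ref{prop:key}(iii). The sets $\cE$ and $\cP$ are finite. Hence there is $\overline\Gamma>0$, depending only on $\Omega$, such that $\Gamma_k\le\overline\Gamma$ implies
\[
p^k\in F(\bar x),\qquad\|W^k-uu^T\|\le\kappa_0,\qquad\eta\le\kappa_0 .
\]
By \eqref{eq:gain}, only $O(1/\tau')$ of these steps have $\Gamma_k>\overline\Gamma$. Suppose that $\Gamma_k\le\overline\Gamma$ and $\diag Y^{k+1}\notin F(\bar x)$. Apply Lemma \ref{lem:erdos}(ii) to $Y^{k+1}$ and insert the resulting matrix $Z'$ in \eqref{eq:vi}. This gives $\|\Delta_k\|\ge2\kappa_0\tau$, and hence $\gamma_k\ge2\kappa_0^2\tau$. There are again $O(1/\tau')$ such steps.

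In the remaining steps, both $p^k$ and $\diag Y^{k+1}$ lie in $F(\bar x)$. Put $\bar\mu=(1+\eps)\|\bar x\|^2=(1+\eps)h(u)^2$. By \eqref{eq:merit} and Lemma \ref{lem:basic},
\[
\mu_{k+1}\ge\ip u{\diag Y^{k+1}}^2+\eps\ip u{p^k}^2=\bar\mu,
\qquad
\mu_k\ip u{v^k}^2\le u^TY^ku+\eps\ip u{p^k}^2\le\bar\mu .
\]
The second relation gives $\mu_k-\bar\mu\le2n\|v^k-u\|^2=O(\Gamma_k^2)$.

Fix $\bar x$, let $k_1<k_2<\cdots$ be the remaining steps attached to it, and put $y_j=\mu_{k_j}-\bar\mu+\eps^2$. For $j\ge2$ we have $\eps^2\le y_j\le2n+1$ and $y_j=O(\Gamma_{k_j}^2)$. By \eqref{eq:merit} and \eqref{eq:gain}, it follows that $y_{j+1}\ge y_j+\gamma_{k_j}\ge(1+c\tau')y_j$, where $c\in(0,1]$ depends only on $\Omega$. So there are $O(\log(2/\eps)/\tau')$ such steps. Summing over the finite set $\cE$ completes the proof.
\end{proof}

\begin{remark}
If $\Cb\ne0$ and $\rho\ge230\,n\|\Cb\|$, we may take $\eps=230\,n\|\Cb\|/\rho$. The shift then has norm $230\,n^2\|\Cb\|/\rho$. Since $Y^0$ is arbitrary, one may also run the algorithm of \cite{JZD} with smaller penalty parameters first, and switch to these parameters only if no permutation has been found.
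\end{remark}

Next, we describe what remains true without the shift.

\begin{theorem}\label{thm:unshifted}
Suppose that Assumption \ref{ass} holds. Let $\eps=0$ and $\sigma>0$. If the algorithm stops, repeat its last iteration indefinitely.
\begin{itemize}
\item[(i)] There is $c'_\Omega$, depending only on $\Omega$, such that for $\rho\ge c'_\Omega\|\Cb\|$ and every $Y^0\in\Omega$, either the algorithm stops at a rank-one matrix, or $\limsup_k\dist(\diag Y^k,\cE\setminus\cP)=O(\|\Cb\|/\rho)$.
\item[(ii)] For the QAP with $n\ge3$ and Lebesgue almost every $Y^0\in\Omega$ (relative to the affine hull), there is $\hat\rho$ such that for all $\rho>\hat\rho$ the matrix $Y^1$ has rank one and $Y^2=Y^1$.
\end{itemize}
\end{theorem}
\begin{proof}
We take $\rho\ge128\,n\|\Cb\|$, so that $\eta\le\kappa/4$. As in the previous proof, the algorithm stops at any rank-one iterate.

(i) Suppose that no iterate has rank one. By \eqref{eq:vi} and the convexity of $\|\cdot\|_2$,
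\begin{equation}\label{eq:descent}
f_\rho(Y^{k+1})\le f_\rho(Y^k)-\|\Delta_k\|^2/\sigma ,
\end{equation}
so $\Delta_k\to0$ (cf.\ \cite[Proposition 3]{JZD}). Case (ii) of Proposition \ref{prop:key} forces $\|\Delta_k\|\ge3\tau\kappa/4$, so it occurs finitely often. Also, \eqref{eq:vi} gives $\Gamma_k\le\eta D+(1+D/\tau)\|\Delta_k\|$. For small $\eta$ and large $k$, we thus have $\Gamma_k\le1/8$, and hence $d>1/4$. Since $p^k=\hat p^k$, this implies $\dist(\diag Y^k,\cP)\ge1/(4\sqrt n)$. For small $\eta$, the claim now follows from Proposition \ref{prop:key}(iii).

(ii) In the relative interior of $\Omega$, all entries $Y_{(i,l),(j,m)}$ with $i\ne j$ and $l\ne m$ are positive. As $n\ge3$, such a $Y$ is irreducible, so its Perron vector $v(Y)$ is unique and real analytic in $Y$. For $p\ne p'$, the function $\ip{v(Y)}{p-p'}$ is positive near $pp^T$, so it vanishes only on a null set. For almost every $Y^0$, therefore, some $p\in\cP$ and $s>0$ satisfy $\ip{v^0}{p-p'}\ge s$ for all $p'\in\cP\setminus\{p\}$. Then $\ip{v^0}{p-z}\ge(s/n)(n-\ip pz)$ at the vertices of $K$, and hence on $K$. Lemma \ref{lem:basic} and $h(v^0)\ge1$ give $\ip{W^0}{pp^T-Z}\ge s\|pp^T-Z\|/(4n^2)$ on $\Omega$. By Lemma \ref{lem:step}(i), $Y^1=pp^T$ whenever $\rho\ge4n^2(\|\Cb\|+D/\sigma)/s$.
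\end{proof}

Finally, we show that standard quadratic programming needs no shift.

\begin{theorem}\label{thm:stqp}
Apply Algorithm \ref{alg} to \eqref{eq:stqp} with $\eps=0$, omitting Step 2. Let $\sigma>0$ and $\rho>0$ with $\rho\ge2n\|Q\|_2$. For every $Y^0\in\Omega$, at most $8n^2/(\sigma\rho)$ of the matrices $Y^1,Y^2,\ldots$ have rank greater than one. The sequence stops at, or converges R-linearly to, a matrix $xx^T$, where $x$ is a KKT point of the standard quadratic program.
\end{theorem}
\begin{proof}
The matrix $Y^{k+1}$ minimizes $\ip{H_k}\cdot$ over $\Omega$, where $H_k=Q+\rho(I-W^k)+\Delta_k/\sigma$. Thus \eqref{eq:descent} still holds. The function $f_\rho$ varies on $\Omega$ by at most $2\|Q\|_2+\rho\le2\rho$. Hence $\|\Delta_k\|<\sigma\rho/(2n)$ for all but at most $8n^2/(\sigma\rho)$ indices $k$.

Since $\ip\one{v^k}\ge1$, we have $y^T(I-W^k)y\ge\|y\|^2/n$ for $y\perp\one$. So $H_k$ is positive definite on $\one^\perp$ whenever $\|\Delta_k\|<\sigma\rho/(2n)$. Put $x^k=Y^k\one$. Then $x^{k+1}(x^{k+1})^T\in\Omega$, and $Y^{k+1}-x^{k+1}(x^{k+1})^T$ is positive semidefinite with range in $\one^\perp$. By minimality, this difference vanishes for these $k$.

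Let $\psi$ be the sum of $x^TQx$ and the indicator function of the simplex. For large $k$, the point $x^{k+1}$ minimizes $x^TH_kx$ over the simplex, and $(I-W^k)x^k=0$. Moreover, $\|x^{k+1}-x^k\|/\sqrt n\le\|\Delta_k\|\le2\|x^{k+1}-x^k\|$. Therefore
\[
\psi(x^k)-\psi(x^{k+1})\ge\frac{\|x^{k+1}-x^k\|^2}{n\sigma},\qquad
\dist(0,\partial\psi(x^{k+1}))\le\Big(2\rho+\frac4\sigma\Big)\|x^{k+1}-x^k\| .
\]
The sum of a quadratic and the indicator function of a polyhedron has the Kurdyka--\L ojasiewicz property with exponent $1/2$ \cite[Corollary 5.2]{LP}. For such a function, continuous on its domain, a bounded sequence satisfying these two inequalities converges R-linearly to a critical point \cite{ABS,FGP}.
\end{proof}

\section{Necessity of the shift}

In this section, $\Omega$ is the set \eqref{eq:omega}. We construct a point of rank eight whose normal cone has nonempty interior. By contrast, all such points of the elliptope and of several related sets have rank one \cite{CT}.

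\subsection{A vertex of rank eight}

Let $n\ge28$. Take the seven lines of the Fano plane, and add $n-28$ labelled lines containing no points. Put $\chi_{L_0}=-1$ for one Fano line $L_0$, and $\chi_L=1$ for all other lines. The facilities are the pairs $(L,s)$ with $s\in\{\pm1\}^L$ and $\prod_\alpha s_\alpha=1$. The locations are the pairs $(L,t)$ with $t\in\{\pm1\}^L$ and $\prod_\alpha t_\alpha=\chi_L$. There are $n$ of each.

Give a pair $(L,s),(L',s')$ of facilities, possibly equal, the color $\big(\{L,L'\},(s_\alpha s'_\alpha)_{\alpha\in L\cap L'}\big)$. Color the pairs of locations by the same rule, and number the colors by distinct positive integers. This defines symmetric matrices $A$ on the facilities and $\widehat A$ on the locations. Set $B=(\max_{l,m}\widehat A_{lm})E-\widehat A$ and $C=0$.

Call an index $(i,l)$ \emph{proper} if $i=(L,s)$ and $l=(L,t)$ belong to the same line. Its \emph{signs} are $z_\alpha=s_\alpha t_\alpha$ for $\alpha\in L$, and their product is $\chi_L$. For a facility $i$ whose line contains $\alpha$, let $z^i_\alpha\in\mathbb R^{n^2}$ have the entry $z_\alpha$ at each proper index $(i,l)$ and zeros elsewhere. Let $x^*$ equal $1/4$ at the proper indices of Fano lines, $1$ at the other proper indices, and $0$ elsewhere. Define
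\[
Y^*=x^*(x^*)^T+\sum_\alpha y_\alpha y_\alpha^T,\qquad y_\alpha=\frac14\sum_iz^i_\alpha ,
\]
where $\alpha$ runs over the seven points and $i$ over the twelve facilities whose line contains $\alpha$.

\begin{proposition}\label{prop:vertex}
The matrix $Y^*$ lies in $\Omega$. Its nonzero eigenvalues are $n-21$, with eigenvector $x^*\in\cE$, and $3$, with multiplicity seven. There is $c>0$ such that
\[
\ip\Cb{Y-Y^*}\ge2c\,\|Y-Y^*\|\qquad\forall\,Y\in\Omega .
\]
\end{proposition}
\begin{proof}
Call the position $((i,l),(j,m))$ \emph{forbidden} if $A_{ij}\ne\widehat A_{lm}$, and let $\delta(Y)$ be the sum of the entries of $Y$ at forbidden positions. The diagonal position of an improper index is forbidden. A position given by two proper indices is forbidden exactly when their signs differ at a common point.

At two proper indices on Fano lines $L$ and $L'$, with signs $z$ and $z'$, the entry of $Y^*$ is $\frac1{16}(1+\sum_{\alpha\in L\cap L'}z_\alpha z'_\alpha)$. If $L=L'$, it is $1/4$ for $z=z'$ and $0$ otherwise. If $L\ne L'$, it is $1/8$ when the signs agree at the common point and $0$ otherwise. All other entries are those of $x^*(x^*)^T$. Thus $Y^*\ge0$, $\diag Y^*=x^*\in K$ and $\delta(Y^*)=0$. Two distinct proper indices sharing a facility or a location have different signs, so the corresponding entry vanishes. Since $y_\alpha\perp\one$, we also have $\ip E{Y^*}=n^2$. Hence $Y^*\in\Omega$. The vectors $x^*$ and $y_\alpha$ are mutually orthogonal, with $\|y_\alpha\|^2=3$ and $\|x^*\|^2=n-21=h(x^*)$. This gives the eigenvalues and $x^*\in\cE$.

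Now let $Y\in\Omega$, $x=\diag Y$ and $\delta=\delta(Y)$. By Lemma \ref{lem:qap}, for fixed $i,j$ the numbers $Y_{(i,l),(j,m)}$ form a probability distribution $\nu_{ij}$ on pairs $(l,m)$, with marginals $x_{(i,\cdot)}$ and $x_{(j,\cdot)}$. They also sum to one for fixed $l,m$. Consequently $\ip\Cb Y$ differs by a constant from $\frac12\sum(A_{ij}-\widehat A_{lm})^2Y_{(i,l),(j,m)}$, and so $\ip\Cb{Y-Y^*}\ge\delta/2$. It remains to prove that $\|Y-Y^*\|=O(\delta)$.

Write $[y,y']=y^TYy'$. Then $[z^i_\alpha,z^j_\beta]$ is the mean of $z^i_\alpha(i,l)\,z^j_\beta(j,m)$ under $\nu_{ij}$. Outside an event of $\nu_{ij}$-probability at most $3\delta$, both indices are proper and their signs agree at all common points. Hence there are numbers $b_\alpha$ such that, for all facilities $i,j$ whose lines contain $\alpha$,
\begin{equation}\label{eq:f1}
\ip{z^i_\alpha}x=b_\alpha+O(\delta),\qquad[z^i_\alpha,z^j_\alpha]=1+O(\delta),\qquad[z^i_\alpha-z^j_\alpha,z^i_\alpha-z^j_\alpha]=O(\delta).
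\end{equation}

Let $L=\{\alpha,\beta,\gamma\}$ be a Fano line and $k$ a facility on it. Let $i$ and $j$ be any facilities whose lines contain $\alpha$ and $\beta$, respectively. Since $z_\alpha z_\beta=\chi_Lz_\gamma$ on $L$, each of $[z^i_\alpha,z^k_\beta]$, $[z^k_\alpha,z^j_\beta]$ and $[z^k_\alpha,z^k_\beta]$ equals $\chi_Lb_\gamma+O(\delta)$. As $Y\succeq0$, the Cauchy--Schwarz inequality and \eqref{eq:f1} give $[z^i_\alpha-z^k_\alpha,z^j_\beta-z^k_\beta]=O(\delta)$. Expanding, we obtain
\begin{equation}\label{eq:f2}
[z^i_\alpha,z^j_\beta]=\chi_Lb_\gamma+O(\delta).
\end{equation}

Fix a point $\gamma$ and choose a point $o\notin L_0\cup\{\gamma\}$. The four Fano lines avoiding $o$ can be written as
\[
L_1=\{\gamma,\alpha,\beta\},\quad L_2=\{\gamma,\alpha',\beta'\},\quad L_3=\{\gamma',\alpha,\alpha'\},\quad L_4=\{\gamma',\beta,\beta'\}.
\]
One of them is $L_0$, so $\chi_{L_1}\chi_{L_2}\chi_{L_3}\chi_{L_4}=-1$. Take facilities $i$ on $L_3$ and $j$ on $L_4$. Under $\nu_{ij}$ the signs at $\gamma'$ agree with probability $1-O(\delta)$, so
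\[
[z^i_\alpha,z^j_\beta]=\chi_{L_3}\chi_{L_4}[z^i_{\alpha'},z^j_{\beta'}]+O(\delta).
\]
By \eqref{eq:f2}, this reads $\chi_{L_1}b_\gamma=-\chi_{L_1}b_\gamma+O(\delta)$. Thus $b_\gamma=O(\delta)$ for every $\gamma$.

The vectors $\br_i$, the vectors $z^i_\alpha$ and the $e_a$ with $a$ improper span $\mathbb R^{n^2}$. We now know all their products up to $O(\delta)$. Indeed, $[\br_i,\br_j]=1$ and $[\br_i,z^j_\alpha]=\ip{z^j_\alpha}x=O(\delta)$. The product $[z^i_\alpha,z^j_\beta]$ is $1+O(\delta)$ if $\alpha=\beta$ and $O(\delta)$ otherwise. For improper $a$, \eqref{eq:marg} gives $\|Ye_a\|=O(\delta)$. The same estimates hold for $Y^*$ with $\delta=0$. Hence $\|Y-Y^*\|=O(\delta)$.
\end{proof}

\subsection{Lower bounds}

We now allow arbitrary perturbations in the eigenvector computation. Call $\{Y^k\}$ a \emph{$\theta$-perturbed sequence} if it satisfies \eqref{eq:step} with $W^k=v^k(v^k)^T$, where $v^k$ is a unit eigenvector for $\lambda_1(Y^k+\Theta^k)$, and $\Theta^k$ is symmetric with $\|\Theta^k\|\le\theta$. Algorithm \ref{alg} has $\theta=\eps n$, and the iteration in \cite[Proposition 5]{JZD} has $\theta=0$.

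\begin{theorem}\label{thm:lower}
For every $n\ge28$, there are $c>0$, a matrix $Y^*\in\Omega$ of rank eight, and a nonempty open set of data $(A,B,C)$ such that the following statements hold for all $\rho>0$ and $\sigma>0$.
\begin{itemize}
\item[(i)] $Y^*$ is the unique solution of the DNN relaxation and a strict local minimizer of \eqref{eq:pen}.
\item[(ii)] If $\theta\le c/(2\rho)$ and $\|Y^0-Y^*\|\le c/(2\rho)$, then every $\theta$-perturbed sequence satisfies $Y^k=Y^*$ for all large $k$.
\item[(iii)] If $\theta>0$ and $Y^0=Y^*$, then a $\theta$-perturbed sequence has no rank-one iterate $Y^k$ with $k<\frac2{\sigma\rho}\log\frac3\theta$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $Y^*$ and $c$ from Proposition \ref{prop:vertex}. For all data near those constructed above, $\ip\Cb{Z-Y^*}\ge c\|Z-Y^*\|$ on $\Omega$. Put $W^*=x^*(x^*)^T/\|x^*\|^2$. Since $x^*\in\cE$, Lemma \ref{lem:basic}(ii) gives $\ip{W^*}{Z-Y^*}\le0$ on $\Omega$.

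Let $W$ be the projector onto a leading eigenvector of a symmetric matrix $S$. Since $\lambda_1(Y^*)-\lambda_2(Y^*)\ge4$ and $\ip S{W^*-W}\le0$, we have
$2\|W-W^*\|^2\le\ip{Y^*}{W^*-W}\le\ip{Y^*-S}{W^*-W}$. Hence
\begin{equation}\label{eq:dk}
\|W-W^*\|\le\|S-Y^*\|/2 .
\end{equation}

(i) Let $Z\in\Omega$ and $r=\|Z-Y^*\|$, and take $S=Z$. Then $\lambda_1(Z)-\lambda_1(Y^*)\le\ip W{Z-Y^*}\le r^2/2$. Thus $f_\rho(Z)-f_\rho(Y^*)\ge cr-\rho r^2/2$, which is positive for $0<r<2c/\rho$.

(ii) Put $r_k=\|Y^k-Y^*\|$. If $r_k\le c/(2\rho)$, then \eqref{eq:dk} gives $\|W^k-W^*\|\le c/(2\rho)$, and so
\[
\ip{W^k-\Cb/\rho}{Y^*-Z}\ge\frac c{2\rho}\|Y^*-Z\|\qquad\forall\,Z\in\Omega .
\]
Lemma \ref{lem:step}(i) yields $r_{k+1}\le\max\{0,r_k-\sigma c/2\}$, and the claim follows by induction.

(iii) We have $Y^*=\Pi_\Omega(Y^*+\tau(W^*-\Cb/\rho))$. As $\Pi_\Omega$ is nonexpansive, \eqref{eq:dk} gives $r_{k+1}\le r_k+\tau(r_k+\theta)/2$. Hence $r_k\le\theta e^{k\tau/2}$. A rank-one matrix is at distance at least $\lambda_2(Y^*)=3$ from $Y^*$.
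\end{proof}

For fixed $n\ge28$, part (ii) shows that $\rho\eps$ must be bounded away from zero in Theorem \ref{thm:main}. It also shows that $\hat\rho$ in Theorem \ref{thm:unshifted}(ii) cannot be chosen independently of $Y^0$, even after removing a null set. Part (iii) matches the second bound in \eqref{eq:bounds} up to a constant factor when $\sigma\rho\le1$ and $\eps\le n^{-2}$.

\begin{remark}
Continuation in $\rho$ does not avoid the trap. If $\rho\le c/(2D)$, then part (ii) applies to every $Y^0\in\Omega$. The unshifted algorithm then stops at $Y^*$, and it stays there when restarted with any larger $\rho$.
\end{remark}

\begin{remark}
Other smooth concave spectral penalties do not avoid it either. Let $\phi$ be concave and continuously differentiable near $[0,n]$, for example $\phi(t)=\log(1+t)$ or $\phi(t)=-t^2$. The gradient of $\sum_j\phi(\lambda_j(Y))$ at $Y^*$ is $\phi'(0)I-aP-bW^*$, where $a,b\ge0$ and $P$ projects onto the range of $Y^*$. Both $\ip P\cdot$ and $\ip{W^*}\cdot$ are maximized over $\Omega$ at $Y^*$. So $Y^*$ is a strict local minimizer of $\ip\Cb Y+\rho\sum_j\phi(\lambda_j(Y))$ over $\Omega$ for every $\rho>0$.
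\end{remark}

\section{Conclusion}

We have shown that the proximal DCA reaches a permutation from every initial point once its eigenvector computation is shifted by an amount of order $1/\rho$, and that no shift of smaller order suffices for $n\ge28$. The result concerns feasibility and iteration counts, and it gives no approximation guarantee for the cost of the permutation found. The constant in the logarithmic bound is not explicit. It would be interesting to know whether it can be taken polynomial in $n$, and to find the least $n$ for which a local minimizer of higher rank persists for all $\rho$.

\end{document}
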